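# Beyond a Single Client: The Minimax Pseudo-Label Error of Semantic Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior-level federated learning replaces parameter averaging by a vote. Clients answer public prompts, and the most common meaning becomes the pseudo-label. The convergence theory for this scheme takes the error of these pseudo-labels as a given parameter. We determine its minimax value after one round. Each of $K$ clients holds $n$ examples labeled by an unknown member of a class of dimension $d$, and clients may use any learning rules. With two possible answers, and $n\ge d$ above an absolute constant, the minimax error is

$$\Theta\left(\frac{d^2}{n\min\{n,\;d+\ln K\}}\right).$$

One client achieves order $d/n$, and pooling the data achieves order $d/(nK)$. For fixed $d$, consensus therefore gains a factor of order $\ln K$, until the error stops at the square of the single-client rate. For open-ended answers even this gain disappears: the minimax error is $\Theta(d/n)$ for every $K$. All bounds match up to absolute constants.

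## 1 Introduction

Semantic Consensus, proposed by Abourayya, Kleesiek and Kamp [1], lets language models collaborate without exchanging weights. In its instantiation FedCoFiT, every client trains on private data and responds to public prompts. The server groups the responses to each prompt by meaning, discards outliers, and broadcasts a representative of the largest group. The reported scores are close to those of centralized training, including in experiments with a single round.

The stationarity bound of [1] contains a pseudo-label noise parameter $\eta_{\mathrm{pl}}$, whose contribution does not decay with the number of gradient steps. One would hope that it decays with the number of clients, since a larger federation holds more data. However, a vote only amplifies the answer that clients already tend to give. This leads to our question: **How much of the federation's data can a per-prompt vote actually use?**

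We answer it for one round in the realizable setting, allowing clients to adopt whichever learning rules make the vote most accurate. Our contributions are the following.

- We construct **Corrected Consensus**, a set of client rules that improves on the single-client rate for every class with a small answer set, once $K$ is large enough. The server still takes a plain plurality vote.
- We prove a **matching lower bound** in $d$, $n$ and $K$. In particular, an unlimited federation needs $\Theta(d/\sqrt\eta)$ examples per client to reach error $\eta$, where a lone client needs $\Theta(d/\eta)$.
- We prove that for **open-ended generation**, no number of clients improves the worst-case error by more than a constant factor.

## 2 Related Work

Voting on public inputs underlies PATE [2] and federated co-training [3]. The analysis in [3] shows that consensus labels stabilize under an assumed growth of training accuracy. TallyTrain [4] gives a Condorcet bound for independent voters that are each correct with probability above one half. We study on how many prompts such an advantage can be obtained from $n$ examples.

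The closest model is that of Predd, Kulkarni and Poor [5], where each agent holds one example and either votes on a query or abstains. They prove universal consistency as the number of agents grows. Our lower bounds show that such convergence cannot be uniform over distributions, even for a realizable VC class. Kearns and Seung [6] combine independently trained hypotheses that are available to the aggregator. Feldman and Ghazi [7] study statistical queries on tuples of examples, and Balcan et al. [8] study interactive distributed protocols.

Voting also yields optimal PAC learners. Hanneke [9] gave the first, and a majority of three independent consistent classifiers is now known to suffice [10, 11]. With $n$ examples per voter, these guarantees have order $d/n$. We determine how far below this level additional voters can go. Our committee learner adapts the recursive ideas of Schapire [12] and Hanneke [9].

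Several other techniques are borrowed. Salmon, Strelchuk and Gur [13] use amplitude amplification to find counterexamples and obtain a quantum learner with $\tilde O(d/\sqrt\varepsilon)$ queries. Our signed sampler is a classical counterpart of that step. Logarithmic gains from polynomial extrapolation are familiar from estimating unseen species [14, 15]. The scale $n\min\{n,\ln Q\}$ also arises in *estimating* voting accuracy from $Q$ questions with $n$ answers each [16, 17]. Our lower bounds use a doubling argument in the style of Beigel's bound for ODD-MAX-BIT [18, 19], together with polynomial secret sharing [20].

## 3 Method

Let $\mathcal X$ be a countable set of prompts and $\mathcal Y$ a countable set of answers, with $q=|\mathcal Y|\ge2$. An answer stands for a meaning, that is, a cluster under an ideal encoder. The *dimension* of $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is its graph dimension: the VC dimension of the error sets $\{(x,y):h(x)\ne y\}$, $h\in\mathcal H$. For $q=2$ this is the usual VC dimension.

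For a prompt distribution $P$ and a target $h\in\mathcal H$, let $\mu$ be the law of $(x,h(x))$ with $x\sim P$. The clients hold independent datasets $D_i\sim\mu^n$. A *protocol* gives each client a rule, defined on all datasets, that maps $D_i$, a prompt $x$ and private randomness to an answer or an abstention. An abstention models a response discarded as an outlier. The rules may differ between clients and may depend on $\mathcal H$, $n$ and $K$.

The *consensus* is a most frequent answer, with ties broken uniformly at random. If all clients abstain, it counts as wrong. The pseudo-label error and its minimax value are

$$\eta=\Pr[\text{consensus on }x\ne h(x)],\qquad \eta^\star_q(d,n,K)=\sup_{\dim\mathcal H\le d}\ \inf_{\text{protocols}}\ \sup_{P,h}\ \eta ,$$

where $x\sim P$ is independent of the data. This idealizes the first round of FedCoFiT, in which a response depends only on the prompt and the private data. Throughout, $1\le d\le n$, and $c,C,C_0,C_1$ are positive absolute constants.

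### 3.1 Corrected Consensus

Learning is expensive because informative examples become rare. Suppose a learner could request them. For a set $E$ of labeled examples and an *effort* $N\ge1$, a call $\mathrm{Draw}(E,N)$ either fails or returns a fresh sample from $\mu(\cdot\mid E)$. The oracle is *admissible* if its success probability depends only on $(\mu(E),N)$ and is at least $1/2$ whenever $\mu(E)\ge1/N$.

Rejection sampling implements such a call with $\lceil N\rceil$ examples. We show that far fewer suffice if the output may carry a signed weight. A client cannot use this weight alone, but a large vote averages it. A negative weight is expressed by voting for the other answers.

Let $C_1$ be the constant of Lemma 1 below. For large $K$ and $q\le K^{1/4}$, set

$$r=\min\{n,\ln K\},\quad \varepsilon=\frac{(48C_1d)^2}{nr},\quad \lambda=\sqrt{\frac rn},\quad K_0=\Big\lfloor\frac{K^{7/8}}{2q}\Big\rfloor,\quad \theta=\frac{qK_0}{K-K_0}.$$

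> **Algorithm 1: Corrected Consensus, client $i$.** Steps 1–3 use disjoint parts of $D_i$.
>
> 1. Run the learner of Lemma 1 with target error $8C_1d/n$, using rejection sampling. Call its output $f_0$.
> 2. Run it with target error $\varepsilon$, using the simulation of Lemma 2 with parameter $\lambda$. This gives a predictor $g$ and a weight $w$.
> 3. Set $f=g$ if $g$ makes fewer than $d$ mistakes on $\lfloor n/2\rfloor$ further examples. Otherwise set $f=f_0$.
> 4. On prompt $x$, answer $f_0(x)$ if $i\le K_0$. If $i>K_0$, abstain when $f(x)=f_0(x)$, and otherwise answer $y$ with probability
> $$\frac1q\Big(1+\theta w\big(\mathbf 1[y=f(x)]-\mathbf 1[y=f_0(x)]\big)\Big).$$

## 4 Theory

Write

$$R(d,n,K)=\frac{d^2}{n\min\{n,\,d+\ln K\}}.$$

### 4.1 Achievable Error

**Lemma 1 (Learning from conditional draws).** *For every class of dimension at most $d$ and every $\varepsilon>0$, there is a learner with expected error at most $\varepsilon$ under every admissible oracle. Its efforts $N_1,\dots,N_T$ are fixed in advance and satisfy*

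$$\sum_t\sqrt{N_t}\le \frac{C_1d}{\sqrt\varepsilon},\qquad \sum_tN_t\le \frac{C_1d}{\varepsilon}.$$

**Lemma 2 (Signed simulation).** *Let $\lambda\in(0,1]$, and let $W=\sum_t\sqrt{N_t}$ for such a learner. From at most $6W/\lambda$ ordinary examples, one can compute a predictor $g$ and a weight $w$ with $|w|\le e^{6\lambda W}$ such that*

$$\mathbb E[w\,\Psi(g)]=\mathbb E[\Psi(g^\circ)]\quad\text{for all bounded }\Psi.$$

*Here $g^\circ$ is the learner's output under a certain admissible oracle.*

**Theorem 1 (Upper bounds).** *Every class of dimension at most $d$ has a protocol with $\eta\le Cd/n$ for all $P,h$. If $q\le\max\{2,K^{1/4}\}$, it has a protocol with $\eta\le C\,R(d,n,K)$ for all $P,h$.*

The proofs are in Appendix A.

### 4.2 Limits with Two Answers

**Theorem 2 (Lower bound).** *Let $d\ge320$ and $q\ge2$. There is a class of dimension at most $d$, using only two answers, such that for all $n\ge d$ and $K\ge1$, every protocol has $\eta\ge c\,R(d,n,K)$ for some $P,h$.*

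*Proof sketch.* The correct answer is the parity of the number of initial tokens of the prompt that match a secret. An accurate protocol must have an expected vote margin of order at least $1/K$ on many prompts. We add a small mass of examples that match the secret further, and the vote must follow their answers. The margin is a polynomial in the added mass. It can react to so small a mass only if it doubles in magnitude at some other mass. Repeating this step makes the margin exceed one. The full proof is in Appendix B.

### 4.3 Open-Ended Generation

**Theorem 3 (No gain from more clients).** *Let $d\ge320$ and let $\mathcal Y$ be infinite. There is a class of dimension at most $d$ such that for all $n\ge d$ and $K\ge1$, every protocol has $\eta\ge cd/n$ for some $P,h$.*

The proof, also in Appendix B, uses the fact that vote counts are nonnegative. With infinitely many answers, a client cannot oppose one answer by supporting all the others.

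For $d\ge320$, the three theorems give the following orders. The last row is the standard centralized rate.

| | $\ln K\le d$ | $d\le\ln K\le n$ | $\ln K\ge n$ |
|---|---|---|---|
| $\eta_q^\star$ for $q\le\max\{2,K^{1/4}\}$ | $d/n$ | $d^2/(n\ln K)$ | $d^2/n^2$ |
| $\eta_\infty^\star$ | $d/n$ | $d/n$ | $d/n$ |
| Pooled data | $d/(nK)$ | $d/(nK)$ | $d/(nK)$ |

**Remark.** In [1], $\eta_{\mathrm{pl}}$ is the maximum over rounds of the mean total variation distance between true labels and pseudo-labels. In our setting its first-round term, averaged over the private data, is $\eta$. Theorems 2 and 3 therefore also bound its expectation from below, however many rounds follow.

## 5 Discussion and Conclusion

In the worst case, one round of consensus uses only a small part of the federation's data. With few answers it can square the single-client error, at the price of exponentially many clients. With open-ended answers it gains only a constant factor. Corrected Consensus identifies what is possible in principle, and its constants are too large for practical use.

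Particular classes can behave much better. For thresholds, let each client answer only when its own data determine the label. The consensus then fails only if the prompt is the unique smallest positive or the unique largest negative among all $nK+1$ points, so $\eta\le2/(nK+1)$. A proof that consensus matches centralized training must therefore use more than bounded dimension, or go outside our model.

Our lower bounds concern plurality votes with private randomness. They do not cover the pseudo-labels of later rounds, clients that first train on the unlabeled public set, or servers that decode responses in other ways. These cases remain open, as does the rate for finite $q>\max\{2,K^{1/4}\}$.

## A Upper-Bound Proofs and Supporting Lemmas

We use two standard facts. For a family of sets of VC dimension at most $d$, the expected largest difference between true and empirical probabilities on $m$ samples is at most $C_0\sqrt{d/m}$, with $C_0\ge1$ [21, Theorem 8.3.23]. Also,

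$$\mathbb E\frac1{1+\mathrm{Bin}(m,s)}\le\frac1{(m+1)s}.\tag{1}$$

### A.1 Proof of Lemma 1

**Construction.** For $\ell\ge0$ put

$$k_\ell=2^{\ell+4},\quad \Pi_\ell=\prod_{i<\ell}k_i,\quad \varepsilon_\ell=\Pi_\ell^4\varepsilon,\quad N_\ell=\frac{2k_\ell^2}{\varepsilon_\ell},\quad m_\ell=\lceil16C_0^2dk_\ell^{12}\rceil .$$

Let $\ell^*$ be the first level with $\varepsilon_{\ell^*}\ge1$, and let $a_\ell=\sum_{\ell\le i<\ell^*}2/k_i\le1/4$. A *committee* $F$ is a finite list of hypotheses. Let $e_F(x,y)$ be the fraction of its members that err on $(x,y)$.

The procedure $\mathrm{Learn}_\ell(S)$ returns a committee whose members are all consistent with the labeled sample $S$. At level $\ell^*$ it returns one consistent hypothesis. At a level $\ell<\ell^*$ it does the following for $i=1,\dots,k_\ell$:

1. Compute $F_i=\mathrm{Learn}_{\ell+1}(S)$ and $E_i=\{e_{F_i}>a_{\ell+1}\}$.
2. Call $\mathrm{Draw}(E_i,N_\ell)$ exactly $m_\ell$ times, and add the returned batch to $S$.

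It then concatenates the $F_i$, which have equal sizes. The learner outputs the plurality vote of $\mathrm{Learn}_0(\emptyset)$.

**Error.** We show by downward induction that, for every $S$ labeled by the target, the committee $F=\mathrm{Learn}_\ell(S)$ satisfies

$$\mathbb E\,\mu(e_F>a_\ell)\le\varepsilon_\ell .\tag{2}$$

This is trivial at level $\ell^*$. Let $\ell<\ell^*$ and $k=k_\ell$. Let $\sigma_i$ be the supremum of $\mu(E_i\cap\{h'\text{ errs}\})$ over $h'\in\mathcal H$ consistent with batch $i$.

Condition on $E_i$. If $\mu(E_i)<1/N_\ell$, then $\sigma_i\le1/N_\ell$. Otherwise the batch size $m'$ is binomial with success probability at least $1/2$. The VC bound, Jensen's inequality and (1) then give

$$\mathbb E\frac{\sigma_i}{\mu(E_i)}\le C_0\,\mathbb E\sqrt{\frac{2d}{1+m'}}\le2C_0\sqrt{\frac d{m_\ell}}\le\frac1{2k^6}.$$

By induction, $\mathbb E\sigma_i\le1/N_\ell+\varepsilon_{\ell+1}/(2k^6)=\varepsilon_\ell/k^2$.

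An example with $e_F>a_\ell$ lies in some $E_i$. For the first such $i$,

$$a_{\ell+1}+\frac2k<e_F\le a_{\ell+1}+\frac1k+\frac1k\sum_{i'>i}e_{F_{i'}},$$

so $\sum_{i'>i}e_{F_{i'}}>1$. All members of these later committees are consistent with batch $i$. Hence

$$\mu(e_F>a_\ell)\le\sum_{i<i'}\int_{E_i}e_{F_{i'}}\,d\mu\le k\sum_i\sigma_i .$$

Taking expectations proves (2). The final vote errs only where $e_F\ge1/2>a_0$, so its expected error is at most $\varepsilon$.

**Cost.** Level $\ell$ makes $\Pi_\ell k_\ell m_\ell$ calls of effort $N_\ell$. The two sums in the lemma are therefore

$$O\Big(\frac d{\sqrt\varepsilon}\Big)\sum_\ell\frac{k_\ell^{14}}{\Pi_\ell}\qquad\text{and}\qquad O\Big(\frac d\varepsilon\Big)\sum_\ell\frac{k_\ell^{15}}{\Pi_\ell^3}.$$

Both series converge because $\Pi_\ell\ge2^{\ell(\ell-1)/2}$. ∎

### A.2 Proof of Lemma 2

We simulate one call $\mathrm{Draw}(E,N)$ with at most $6\sqrt N/\lambda$ examples and a weight of magnitude at most $e^{6\lambda\sqrt N}$.

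If $\lambda^2N<1$, read $\lceil N\rceil\le2\sqrt N/\lambda$ examples. Return the first one in $E$, or fail if there is none, with weight one. This is admissible.

Otherwise let $J=\lceil2\lambda\sqrt N\rceil$ and $b=\lceil\lambda^{-2}\rceil$. Then $2\le J\le3\lambda\sqrt N$ and $Jb\le6\sqrt N/\lambda$. With $T_J$ the Chebyshev polynomial, define

$$s(z)=1-\frac{1-T_J(1-2z)}{2J^2z}=\sum_{i=1}^{J-1}s_iz^i .$$

For $z=\sin^2\omega$ we have $1-s(z)=\sin^2(J\omega)/(J^2\sin^2\omega)$. Thus $s(0)=0$, $0\le s\le1$ on $[0,1]$, and $s(z)\ge1/2$ for $2/J^2\le z\le1$. The coefficients of $T_J(1-2z)$ alternate in sign, so $\sum_i|s_i|\le T_J(3)/(2J^2)\le6^J/8$.

Let the ideal oracle succeed with probability $s(z)$, where $z=1-(1-\mu(E))^b$. It is admissible, because $\mu(E)\ge1/N$ implies

$$z\ge1-e^{-1/(\lambda^2N)}\ge\frac1{2\lambda^2N}\ge\frac2{J^2}.$$

To simulate it, read $J$ blocks of $b$ examples. Let $I_j$ indicate that block $j$ meets $E$, and put $U=\sum_is_iI_1\cdots I_i$. Toss a fair coin.

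- On heads, return the first example of block 1 that lies in $E$, with weight $2U$. If there is none, fail with weight $2U=0$.
- On tails, fail with weight $2(1-U)$.

Given the indicators, with $I_1=1$, that first example has law $\mu(\cdot\mid E)$. Also $\mathbb EU=s(z)$. The weighted law of the outcome is therefore exactly the law of the ideal call. The weight has magnitude at most $2+6^J/4\le6^J\le e^{6\lambda\sqrt N}$.

Use fresh examples for every call, and let $w$ be the product of the weights. Conditioning on the calls one at a time shows that the weighted law of the whole transcript is its ideal law. ∎

### A.3 Proof of Theorem 1

**A. One client.** Step 1 of Algorithm 1 uses at most $2\sum_tN_t\le n/4$ examples, and $f_0$ has expected error at most $\varepsilon'=8C_1d/n$. Letting one client answer $f_0(x)$ while the others abstain proves the first claim. It also proves the second claim for $K$ below any absolute constant.

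Now let $K$ be large, so that $q\le K^{1/4}$. It suffices to show that Algorithm 1 has error $O(d^2/(nr))$. Indeed, we can use the better of the two protocols, and $\max\{d,r\}\ge\frac12\min\{n,d+\ln K\}$.

**B. The algorithm is well defined.** In step 2, $W\le\sqrt{nr}/48$. This step therefore uses at most $n/8$ examples, and $|w|\le e^{r/8}\le K^{1/8}$. Since $\theta\le K^{-1/8}$, step 4 specifies a probability distribution.

**C. Validation.** Fix $g$ with error $e$, and let $m=\lfloor n/2\rfloor$. The expected error of $f$ is at most

$$e\Pr[\mathrm{Bin}(m,e)<d]+\varepsilon'\Pr[\mathrm{Bin}(m,e)\ge d].$$

By (1), this is at most $d/(m+1)+\varepsilon'=O(d/n)$, whatever $g$ is. By Markov's inequality it is also at most $e+\varepsilon'me/d\le(1+4C_1)e$.

Let $f^\circ$ be the result of step 3 with $g^\circ$ in place of $g$, and let $\rho_x(y)=\Pr[f^\circ(x)=y]$. Call $x$ *easy* if $\rho_x(h(x))\ge2/3$. By Lemma 1 and the second bound, the other prompts have mass at most $3(1+4C_1)\varepsilon$.

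**D. Expected votes.** Lemma 2 gives $\mathbb Ew=1$ and $\mathbb E[w\mathbf 1[f(x)=y]]=\rho_x(y)$. The predictor $f_0$ is independent of $w$. Up to a term that does not depend on $y$, the expected number of votes for $y$ is therefore

$$K_0\Pr[f_0(x)=y]+K_0\big(\rho_x(y)-\Pr[f_0(x)=y]\big)=K_0\rho_x(y).$$

On an easy prompt, $h(x)$ leads every other answer by at least $K_0/3$ in expectation.

**E. Concentration.** Call a client *faulty* at $x$ if its $f$ or its $f_0$ errs there. If no client is faulty, the first $K_0$ clients answer correctly and the rest abstain. A wrong consensus thus requires a faulty client $i$. It also requires an answer $y\ne h(x)$ that trails $h(x)$ by at most one vote among the other clients.

Given $x$, these two events are independent. By part C, client $i$ is faulty at a random $x$ with probability $O(d/n)$. Hoeffding's inequality and a union bound over $i$ and $y$ show that easy prompts contribute at most

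$$O\Big(\frac dn\Big)\,Kq\exp\Big(-\frac{(K_0/3-2)^2}{2K}\Big)=O\Big(\frac d{nK}\Big),$$

because $K_0\ge\lfloor K^{5/8}/2\rfloor$. The total error is $O(\varepsilon+d/(nK))=O(d^2/(nr))$. ∎

## B Lower-Bound Proofs and Supporting Lemmas

### B.1 The Hard Classes

Let $k=\lfloor d/320\rfloor$. For a prime $p>2k$, let $\mathrm{Pol}$ be the set of polynomials of degree less than $2k$ over $\mathbb F_p$. A prompt is a pair $x=(t,v)\in\mathbb F_p\times\mathbb F_p^L$. For a secret $\pi\in\mathrm{Pol}^L$, put

$$Z_j=\{(t,v):v_i=\pi_i(t)\text{ for all }i\le j\}.$$

The *depth* of $x$ is the largest $j\le L$ with $x\in Z_j$. Fix a known sequence $\gamma_0,\dots,\gamma_L\in\mathrm{Pol}$, and define

$$h_\pi(t,v)=\gamma_{\mathrm{depth}(t,v)}(t).$$

In the *binary class*, $\gamma_j$ is the constant $(-1)^j$. In the *open class*, $\gamma_j$ runs through all of $\mathrm{Pol}$ with period $p^{2k}$. We identify the values used with distinct elements of $\mathcal Y$.

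**Lemma 3 (Dimension).** *Both classes have dimension at most $320k$.*

*Proof.* Fix $N$ labeled examples. We count the patterns of agreement between the hypotheses and the given labels.

First suppose that all examples share the same $t$. Choose a deepest one, of depth $j$ ($N$ choices). The depth of any other example is the minimum of $j$ and the length of its common prefix with the chosen one. There are thus at most $N$ choices for the set of examples of depth $j$, and all other depths are determined. The examples of depth $j$ receive one common answer, which gives at most $N+1$ patterns. Since $N^2(N+1)<2^N$ for $N=11$, a shattered set has at most 10 examples for each $t$.

Next put $\kappa=2k$, and suppose that $N=16\kappa$ examples have distinct values of $t$. Choose $\kappa$ deepest examples, in at most $(16e)^\kappa$ ways, and let $j$ be their smallest depth. Interpolating through them gives a secret that agrees with $\pi$ in its first $j$ entries. Depths under this secret leave at most $N$ choices for the set of examples of depth at least $j$, and they determine all smaller depths.

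The unchosen examples in that set receive the answer $\gamma_j(t)$. The agreement set of a polynomial either has fewer than $\kappa$ elements or is determined by $\kappa$ of them, which gives at most $\sum_{i\le\kappa}\binom Ni\le(16e)^\kappa$ patterns. The chosen examples contribute a factor $2^\kappa$. The total is at most $16\kappa\,(2(16e)^2)^\kappa<2^{16\kappa}$.

A shattered set therefore has fewer than $10\cdot16\kappa=320k$ elements. ∎

To obtain one class for all $n$ and $K$, take the disjoint union of the domains over $p$ and $L$. Extend each hypothesis by a fixed default answer outside its own block. A shattered set cannot meet two blocks, since some pattern would require non-default answers in both. The dimension bound is unchanged.

### B.2 Supporting Lemmas

Fix $n$, $K$ and a protocol with worst-case error $\eta$. In this appendix $\mu$ may be any distribution on labeled examples. Let $B_\mu(x,y)$ be the expected fraction of clients that answer $y$ on $x$ when their data are drawn from $\mu$. Say that $(x,y)$ is *won* under $\mu$ if

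$$B_\mu(x,y)\ge B_\mu(x,y')+\frac1{2K}\quad\text{for all }y'\ne y.$$

**Lemma 4 (Accuracy requires a margin).** *If $(x,y)$ is not won, the consensus on $x$ differs from $y$ with probability at least $1/280$.*

*Proof.* For some $y'\ne y$, the vote difference $V$ between $y$ and $y'$ has mean less than $1/2$. It is a sum of independent variables with values in $\{-1,0,1\}$. Let $X=V-\mathbb EV$ and $\sigma^2=\mathbb EX^2$. Since $V$ is an integer, $X\le1/2$ implies $V\le0$.

If $\sigma^2\le1/8$, Chebyshev's inequality gives $\Pr[V\le0]\ge1/2$. Otherwise $\mathbb EX^4\le3\sigma^4+4\sigma^2\le35\sigma^4$, and Hölder's inequality gives $\mathbb E|X|\ge\sigma/\sqrt{35}$. As $\mathbb E|X|\le2\sigma\Pr[X<0]^{1/2}$, we get $\Pr[V\le0]\ge1/140$. When $V\le0$, the answer $y$ is selected with probability at most $1/2$. ∎

From now on $p\to\infty$ with $n,K,k$ fixed, and $o(1)$ refers to this limit. Call $\mu$ *compatible* with $\pi_1,\dots,\pi_j$ if $\mu(y\ne h_\pi(x))=o(1)$ uniformly over all continuations $\pi$. Correcting the labels of such a $\mu$ changes the joint law of the data and the test example by $o(1)$ in total variation. Lemma 4 therefore gives

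$$\mu\{(x,y)\text{ not won under }\mu\}\le280\eta+o(1).\tag{3}$$

Fix $\pi_1,\dots,\pi_j$ and a set $G\subseteq Z_j$ whose density $\delta=|G|/|Z_j|$ is bounded below independently of $p$. Draw the remaining polynomials independently and uniformly. For $0\le a\le L-j$, put

$$G_a=G\cap Z_{j+a},\qquad \delta_a=|G_a|/|Z_{j+a}|.$$

Let $\nu_a$ be the uniform distribution on $G_a$, labeled by $\gamma_{j+a}(t)$. If $G_a$ is empty, sample from $G$ instead. Since $|Z_{i+1}|=|Z_i|/p$, every continuation of $\pi_1,\dots,\pi_{j+a}$ disagrees with $\nu_a$ with probability at most $1/(p\delta_a)$. Thus $\nu_a$ is compatible with this prefix whenever $\delta_a\ge\delta/2$.

**Lemma 5 (Few prompts do not reveal their depths).** *Uniformly in $a$, $\mathbb E|\delta_a-\delta|=o(1)$. Let $m\le2k$ and, given $\pi$, draw $x_l$ uniformly from $G_{a_l}$, independently for $l\le m$. Averaged over $\pi$, the law of $(x_1,\dots,x_m)$ is within $o(1)$ in total variation of the uniform law on $G^m$, uniformly in $a_1,\dots,a_m$.*

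*Proof.* First draw $x_l'$ uniformly from $Z_{j+a_l}$. The coordinates $t$ of these points are independent and uniform. When they are distinct, the values of each new polynomial at them are also independent and uniform. Hence $(x'_l)_l$ is within $m^2/p$ of the uniform law on $Z_j^m$, and is exactly uniform if $m=1$. The cases $m=1,2$ give $\mathbb E\delta_a=\delta$ and $\mathbb E\delta_a^2\le\delta^2+4/p$, which proves the first claim.

For $A\subseteq G^m$,

$$\Pr[(x_l')_l\in A]=\mathbb E\Big[\prod_l\delta_{a_l}\cdot\Pr[(x_l)_l\in A\mid\pi]\Big].$$

The left side is $\delta^m|A|/|G|^m+o(1)$. The right side is $\delta^m\Pr[(x_l)_l\in A]+o(1)$. Divide by $\delta^m$. ∎

**The doubling scheme.** Define the *signal* of $\mu$ at $x$ as $|B_\mu(x,1)-B_\mu(x,-1)|$ for the binary class, and as $\max_yB_\mu(x,y)$ for the open class. Signals never exceed one. An *$M$-configuration of depth $j$* consists, for all large $p$, of:

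- a prefix $\pi_1,\dots,\pi_j$ and a compatible distribution $\mu$;
- a set $G\subseteq Z_j$, of density bounded below independently of $p$, on which the signal is at least $M$.

If $\eta\le10^{-3}$, there is a $1/(2K)$-configuration of depth 0. To see this, apply (3) to uniform prompts labeled by $\gamma_0(t)$, and let $G$ consist of the prompts whose examples are won.

In each proof below, we show that a small $\eta$ turns an $M$-configuration with $M\ge1/(2K)$ into a $2M$-configuration. The depth grows by at most 2 in the binary class and by at most $p^{2k}$ in the open class. Choose $L$ large enough for $\lceil\log_2K\rceil+2$ such steps. After them the signal exceeds one, which is a contradiction.

### B.3 Proof of Theorem 2

In this subsection put

$$r=\min\{n,\,10k+\lceil\log_2K\rceil\},\qquad \epsilon=\frac{2^{-18}k^2}{nr},\qquad u_i=\epsilon\Big(1+\frac i{2k}\Big)\quad(1\le i\le2k).$$

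Then $k\le r$ and $\epsilon\ge cR(d,n,K)$.

**Lemma 6 (Early separation forces growth).** *Let $\varphi_1,\varphi_2$ each have the form $\sum_{i=0}^nb_i\binom niu^i(1-u)^{n-i}$ with all $|b_i|\le1$. Let $\tau_1,\tau_2$ be their Taylor polynomials at 0 of degree $k-1$. Suppose that $M\ge1/(2K)$ and that*

1. *$|\varphi_1(0)|\ge M$;*
2. *$|\tau_1-\tau_2|\le2^{-10k}M$ on $[0,1]$;*
3. *$\varphi_1(u_i)\varphi_2(u_i)\le0$ for at least $k$ indices $i$.*

*Then $|\varphi_a(u)|>3M$ for some $a\in\{1,2\}$ and $u\in[0,1]$.*

*Proof.* Suppose not, and let $\varphi=\sum_jc_ju^j$ be either polynomial. With $\Delta$ the forward difference, $c_j=\binom nj(\Delta^jb)_0$, so $|c_j|\le(2en/j)^j$.

Let $\alpha=r/(12n)$, which is at least $2\epsilon$. On $[0,\alpha]$, the terms of degree above $r$ sum to at most $2^{-r}$ in magnitude, and there are none if $r=n$. In both cases their sum is at most $2\cdot2^{-10k}M$. The truncation of $\varphi$ to degree $r$ is therefore bounded by $4M$ on $[0,\alpha]$.

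V. A. Markov's inequality [22, Section 5.2] states that if a polynomial of degree at most $r$ is bounded by one on $[-1,1]$, then its $j$-th derivative is bounded there by $T_r^{(j)}(1)\le r^{2j}/(2j-1)!!$. Rescaling gives, for $k\le j\le r$ and $0\le u\le2\epsilon$,

$$|c_j|u^j\le4M\frac{(4r^2u/\alpha)^j}{(2j)!}\le4M\Big(\frac{24e^2nr\epsilon}{j^2}\Big)^j\le4M\,2^{-10j}.$$

Hence $|\varphi_a-\tau_a|\le7\cdot2^{-10k}M$ on $[0,2\epsilon]$. At each point in hypothesis 3, we get $|\varphi_1|\le|\varphi_1-\varphi_2|\le15\cdot2^{-10k}M$, and so $|\tau_1|\le22\cdot2^{-10k}M$.

Take $k$ of these points. They lie in $[\epsilon,2\epsilon]$ and have spacing at least $\epsilon/(2k)$. The absolute values at 0 of their Lagrange basis polynomials sum to at most

$$\sum_{i=1}^k\frac{(4k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^{k-1}\le22^{k-1}.$$

Thus $|\varphi_1(0)|=|\tau_1(0)|\le22^k2^{-10k}M<M$, a contradiction. ∎

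Assume $\eta\le\epsilon/30000$, and take an $M$-configuration of depth $j$.

**A. Two experiments.** In experiment $a\in\{1,2\}$, draw the rest of $\pi$ and then draw $x$ uniformly from $G_a$. Put

$$\xi_a=\tfrac12(\nu_{a-1}+\nu_a),\qquad \mu_{a,u}=(1-u)\mu+u\xi_a,\qquad \varphi_a(u)=B_{\mu_{a,u}}(x,1)-B_{\mu_{a,u}}(x,-1).$$

The label of $x$ under $\nu_a$ is $(-1)^{j+a}$, so the two experiments call for opposite answers.

Let $\phi(x;S)\in[-1,1]$ be the expected vote difference on a dataset $S$, averaged over clients and over orderings of $S$. Then $\varphi_a$ has the form in Lemma 6. Its coefficient $b_i=b_i(\xi_a,x)$ is the mean of $\phi(x;S)$ when $i$ examples come from $\xi_a$ and $n-i$ come from $\mu$.

**B. The low coefficients agree.** Let $\bar\xi$ be uniform on $G$ with an independent uniform label in $\{\pm1\}$. We claim that for $i<k$,

$$\mathbb E\big(b_i(\xi_a,x)-b_i(\bar\xi,x)\big)^2=o(1).\tag{4}$$

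Integrate the $n-i$ examples from $\mu$ out of $\phi$, and subtract $b_i(\bar\xi,x)$. This gives a function $\psi(x;z_1,\dots,z_i)$, bounded by 2, that does not depend on the new polynomials. The left side of (4) equals

$$\mathbb E[\psi(x;z_1,\dots,z_i)\,\psi(x;z_{i+1},\dots,z_{2i})],$$

where the $z_l$ are drawn independently from $\xi_a$ given $\pi$. Condition on their labels, which are independent and uniform, and apply Lemma 5 to the $2i+1\le2k$ prompts. The joint law is within $o(1)$ of the law in which $x$ is uniform on $G$ and the $z_l$ are independent draws from $\bar\xi$. Under that law the expectation is zero, which proves (4).

The Taylor polynomial $\tau_a$ is a fixed linear function of $b_0,\dots,b_{k-1}$. Let $\bar\tau_x$ be the same function of the numbers $b_i(\bar\xi,x)$.

**C. Good outcomes.** Call $(\pi,x)$ *good* in experiment $a$ if

1. $\delta_{a-1},\delta_a\ge\delta/2$;
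2. $|\tau_a-\bar\tau_x|\le2^{-10k}M/2$ on $[0,1]$;
3. $(-1)^{j+a}\varphi_a(u_i)>0$ for at least three quarters of the indices $i$.

Conditions 1 and 2 hold with probability $1-o(1)$, by Lemma 5 and (4). Fix $\pi$ satisfying condition 1. Then $\mu_{a,u_i}$ is compatible with $\pi_1,\dots,\pi_{j+a}$ and dominates $(\epsilon/2)\nu_a$. By (3), the inequality at $u_i$ fails with probability at most $560\eta/\epsilon+o(1)\le1/50$ over $x$. By Markov's inequality, condition 3 fails with probability at most $0.08$. For large $p$, each experiment is thus good with probability at least $0.9$.

**D. Doubling.** By Lemma 5, the laws of $x$ in the two experiments are within $o(1)$ of each other. Couple the experiments so that they have the same $x$ with probability $1-o(1)$. With probability at least $0.7$, they have the same $x$ and are both good.

On that event Lemma 6 applies. Indeed, $|\varphi_1(0)|$ is the signal of $\mu$ at $x\in G$, and both inequalities in condition 3 hold at $k$ or more common indices. Since $|\varphi_a'|\le2n$, we obtain $|\varphi_a(u)|\ge2M$ for some $a$ and some $u$ in the grid $\Gamma=\{i/(4nK):0\le i\le4nK\}$.

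For some fixed pair $(a,u)$, experiment $a$ is therefore good and has $|\varphi_a(u)|\ge2M$ with probability at least $0.35/|\Gamma|$. Fix $\pi$ for which the conditional probability is at least this large. Then $\mu_{a,u}$ is compatible with $\pi_1,\dots,\pi_{j+a}$. Its signal is at least $2M$ on a subset of $Z_{j+a}$ of density at least $\delta/(6|\Gamma|)$.

This is a $2M$-configuration, so the doubling scheme gives a contradiction. Hence $\eta>\epsilon/30000$. ∎

### B.4 Proof of Theorem 3

Use the open class. Put $u=k/(64n)$, assume $\eta\le u/3000$, and take an $M$-configuration of depth $j$.

Draw $a$ uniformly from $\{1,\dots,p^{2k}\}$, draw the rest of $\pi$, and then draw $(x,y)\sim\nu_a$. For $\mu_s=(1-s)\mu+s\nu_a$ we have

$$B_{\mu_s}(x,y)=\sum_{i=0}^nb_i\binom nis^i(1-s)^{n-i}.\tag{5}$$

Here $b_i\in[0,1]$ is the probability that a random client answers $y$ on $x$ when $i$ randomly placed examples come from $\nu_a$ and the others come from $\mu$.

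**A. Few examples do not reveal the answer.** Let $i<k$. By Lemma 5, up to $o(1)$ in total variation, $x$ and the $i$ new prompts are independent, uniform on $G$, and independent of $a$. Their coordinates $t$ are then distinct with probability $1-o(1)$, because $G$ has density bounded below.

The polynomial $\gamma_{j+a}$ is uniform in $\mathrm{Pol}$. So $y$ is then uniform on $\mathbb F_p$ given $x$ and the client's data, and the client guesses it with probability at most $1/p$. Hence $\mathbb Eb_i=o(1)$.

**B. The new answer must beat the old one.** With probability $(1-u)^n$, all of a client's examples from $\mu_u$ come from the component $\mu$. The signal of $\mu_u$ on $G$ is therefore at least $(1-u)^nM$.

If $\delta_a\ge\delta/2$, then (3) shows that $(x,y)$ is won under $\mu_u$, except with probability $280\eta/u+o(1)\le0.1$. Together with part A and Lemma 5, this shows that with probability at least $1/2$,

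$$\delta_a\ge\frac\delta2,\qquad B_{\mu_u}(x,y)\ge(1-u)^nM,\qquad \sum_{i<k}b_i\le\tfrac12(1-u)^nM .$$

**C. Doubling.** On this event, the terms of (5) with $i\ge k$ sum to at least $\frac12(1-u)^nM$ at $s=u$. Passing to $s=8u\le1/8$ multiplies each of them by at least $8^k\big((1-8u)/(1-u)\big)^n$. All terms are nonnegative, so

$$B_{\mu_{8u}}(x,y)\ge\tfrac12\,8^k(1-8u)^nM\ge\tfrac12\big(8e^{-1/4}\big)^kM\ge2M .$$

Fix $(a,\pi)$ for which the event has conditional probability at least $1/2$. Then $\mu_{8u}$ is compatible with $\pi_1,\dots,\pi_{j+a}$. Its signal is at least $2M$ on a subset of $Z_{j+a}$ of density at least $\delta/4$.

This is a $2M$-configuration, and the doubling scheme again gives a contradiction. Hence $\eta>u/3000\ge cd/n$. ∎
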